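# On TD(0) with function approximation: Sharp finite-time bounds under arbitrarily slow mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give finite-time bounds, in mean square and in high probability, for unprojected linear TD(0) along one trajectory of an ergodic Markov chain. No rate of mixing is assumed. The bounds are expressed through the chain's mixing coefficients $b(m)$, and lower bounds show that they are sharp. With step sizes of order $1/n$, the worst-case mean-square error is $O(1/n)$ if and only if $b$ is summable and $b(m)=O(1/(m\log m))$. With step sizes of order $n^{-\alpha}$, $\alpha<1$, it has exact order $n^{-\alpha}\sum_{m<n}b(m)$. Iterate averaging with $1/2<\alpha<1$ attains $O(1/n)$ if and only if $b(m)=O(m^{\alpha-2})$, and on slower chains it can diverge in mean square.

## 1 Introduction

TD(0) estimates the value function of a fixed policy by a linear combination $\theta^\top\phi(s)$ of features. Given a trajectory $s_0,s_1,\dots$, rewards $r$, a discount factor $\beta\in(0,1)$ and step sizes $\gamma_n$, it iterates

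$$\theta_{n+1}=\theta_n+\gamma_n\big(r(s_n)+\beta\theta_n^\top\phi(s_{n+1})-\theta_n^\top\phi(s_n)\big)\phi(s_n).\tag{1}$$

**Convergence of TD(0).** Tsitsiklis and Van Roy (1997) proved that $\theta_n$ converges to the solution $\theta^*$ of the projected Bellman equation. Theorem 1 of Korda and Prashanth (2014) asserts an error of order $n^{-1/2}$, in expectation and in high probability, under a weighted summability condition on the mixing. Lakshmi Narayanan and Szepesvári (2017) found gaps in its proof, and nothing below relies on it.

**This work.** We keep the algorithm and the step-size condition of that theorem, remove its mixing assumption, and determine how much mixing the rate requires. There are two obstacles.

1. The usual route through moment bounds for products of random matrices is unavailable. For general linear stochastic approximation, these moments can be unbounded when the chain is not geometrically ergodic (Durmus et al., 2021, Example 1).
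2. A slow chain can stay for a long time in states whose features carry little information, and the iterates grow meanwhile. Such episodes are rare, but they can dominate the mean-square error.

**Contributions.** We prove upper bounds for every ergodic chain (Theorems 1 and 2) and corresponding lower bounds (Theorem 3). Together they give the following results for the worst-case mean-square error over chains with mixing coefficients at most $b(m)$.

| Estimate and step size | Exact order for $b(m)=(1+m)^{-\nu}$ | For general $b$, the i.i.d. rate holds if and only if |
|---|---|---|
| Last iterate, $\gamma_n\asymp1/n$ | $n^{-1}+n^{-\nu}\log n$ | $\sum b(m)<\infty$ and $b(m)=O\big(\frac1{m\log m}\big)$ |
| Last iterate, $\gamma_n\asymp n^{-\alpha}$, $\alpha<1$ | $n^{-\alpha}\sum_{m=1}^n m^{-\nu}$ | $\sum b(m)<\infty$ |
| Average, $1/2<\alpha<1$ | $n^{-1}+n^{1-\alpha-\nu}$ | $b(m)=O(m^{\alpha-2})$ |

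For polynomial mixing we also determine the dependence on the confidence level, up to logarithms.

**Related work.** Most finite-time analyses assume geometric mixing or a spectral gap. These include Bhandari et al. (2018), Srikant and Ying (2019), Mou et al. (2021), Samsonov et al. (2024), Wu et al. (2025) and Lee and Orabona (2026). Durmus et al. (2021) allow general state spaces under a drift condition that implies geometric ergodicity.

The closest result is that of Haque and Maguluri (2024), who obtain mean-square error $O(1/n)$ through the Poisson equation. Without projection they need its solution to be bounded. With projection they need it to have bounded second moments, which the mixing coefficients guarantee when $\sum m\,b(m)<\infty$, that is, $\nu>2$. Theorem 1 needs no projection, gives $O(1/n)$ for all $\nu>1$, and also covers every slower chain.

Chandak et al. (2026) treat stochastic approximation with long-range dependent additive noise. Sridhar and Johansen (2025) state TD(0) bounds for $\nu>1$ with constants logarithmic in $1/\delta$, and they leave slower mixing open. Theorem 3(iii) shows that a bound valid uniformly over polynomially mixing chains must depend polynomially on $1/\delta$.

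Several tools are borrowed. Telescoping TD errors along an arbitrary trajectory goes back to Schapire and Warmuth (1996). The identity used in Lemma 1 is a one-step version of the Dirichlet-form decomposition of Ollivier (2018). Contraction over windows of sufficient excitation is standard in adaptive filtering (Guo, 1994). Lemma 2 uses classical mixing arguments (see Rio, 2017), and the lower bounds use the infinite-server model of long-range dependence (Cox, 1984).

## 2 TD(0) with Linear Approximation

Let $P$ be the transition matrix under the policy and $\Psi$ its stationary distribution. We write $\mathbb E_\Psi$ for expectation under the stationary chain, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Put

$$\phi_k=\phi(s_k)\in\mathbb R^d,\quad \psi_k=\phi_k-\beta\phi_{k+1},\quad A_k=\phi_k\psi_k^\top,\quad A=\mathbb E_\Psi A_0,\quad \Sigma=\mathbb E_\Psi\phi_0\phi_0^\top .$$

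The target $\theta^*$ solves $A\theta^*=\mathbb E_\Psi[r(s_0)\phi_0]$. Let $z_k=\theta_k-\theta^*$, $g_k=r(s_k)-\psi_k^\top\theta^*$ and $\varepsilon_k=g_k\phi_k$. Then $\mathbb E_\Psi\varepsilon_0=0$, and (1) becomes

$$z_{k+1}=z_k+\gamma_k(g_k-\psi_k^\top z_k)\phi_k=(I-\gamma_kA_k)z_k+\gamma_k\varepsilon_k.\tag{2}$$

## 3 Concentration bounds for TD(0)

### 3.1 Assumptions

- **(A1) Ergodicity.** The state space is countable. The chain is irreducible and aperiodic, with stationary distribution $\Psi$.
- **(A2) Bounded rewards.** $|r(s)|\le1$.
- **(A3) Linear independence.** $\Sigma\succeq\mu I$ with $\mu>0$.
- **(A4) Bounded features.** $|\phi(s)|\le1$.
- **(A5) Step sizes.** $\gamma_n=c_0\big(\frac c{c+n}\big)^\alpha$ with $0<c_0\le\frac12$, $c>0$ and $0<\alpha\le1$.

The law of $s_0$ is arbitrary, and $\theta_0$ is deterministic. A nonincreasing sequence $b$ with $b(0)=1$ is a *mixing profile* of the chain if

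$$\mathbb E\|P^m(s_k,\cdot)-\Psi\|_{\rm TV}\le b(m)\qquad\text{for all }k,m\ge0.\tag{3}$$

This is not an additional assumption. Under (A1), $\|P^m(s,\cdot)-\Psi\|_{\rm TV}$ decreases to zero for each $s$, and the laws of the $s_k$ are tight. Hence a profile with $b(m)\to0$ always exists. Letting $k\to\infty$ in (3) shows that $b$ is also a profile of the stationary chain. Define

$$\tau_n=\sum_{m=0}^{n-1}b(m),\qquad t_n=\sum_{k=0}^{n-1}\gamma_k,\qquad a=\mu(1-\beta).$$

The sequence $\tau_n$ is nondecreasing and $\tau_n/n$ is nonincreasing.

The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\alpha,c_0,c,\beta,\mu,|\theta_0|$ and on the exponent $\lambda$ of Theorem 1. The letters $K$ and $\kappa$ denote such constants. They do not depend on the chain, the dimension, $b$, $n$ or the confidence level.

By Cauchy–Schwarz, $x^\top Ax\ge(1-\beta)x^\top\Sigma x$. Therefore $|\theta^*|\le1/a$ and $|g_k|\lesssim1$.

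### 3.2 Non-averaged case

**Theorem 1.** *Assume (A1)–(A5) with $\alpha=1$ and $\mu(1-\beta)c_0c>1$. Fix $\lambda\in(1,2]$ with $\lambda<\mu(1-\beta)c_0c$.*

*(i) For every $n\ge1$,*

$$\mathbb E|\theta_n-\theta^*|^2\lesssim\frac{\tau_n}n+H_n\log(2n),\qquad H_n:=n^{-\lambda}\sum_{m=0}^{n-1}(m+1)^{\lambda-1}b(m).$$

*(ii) For all integers $1\le m\le n$ and all $\delta\in(0,1)$, with probability at least $1-\delta-nb(m)/m$,*

$$|\theta_n-\theta^*|^2\lesssim\frac{\tau_m\log(2/\delta)}n+\Big(\frac{m\log(2/\delta)}n\Big)^{\lambda}\log(2n).$$

*Proof.* See Section 5.2. ∎

**Remark 1.** If $b$ is summable and $b(m)=O(1/(m\log m))$, both terms in (i) are $O(1/n)$. For a uniformly ergodic chain with mixing time $t_{\rm mix}$, one can take $b$ with $\tau_n\lesssim t_{\rm mix}$ and $H_n\lesssim(t_{\rm mix}/n)^\lambda$. The step size uses no information about $b$.

**Remark 2.** Let $b(m)=(1+m)^{-\nu}$, $\delta\ge n^{-\nu}$ and $ac_0c>2$. Take $\lambda=2$ and $m=\lceil(n/\delta)^{1/(1+\nu)}\rceil$ in (ii). With probability at least $1-2\delta$, the error is then at most of order

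$$\sqrt{\log(2/\delta)/n}+n^{-\nu/(1+\nu)}\delta^{-1/(1+\nu)},$$

up to logarithmic factors in the second term. Theorem 3(iii) shows that the second term is necessary.

### 3.3 Iterate Averaging

Larger steps remove the need to know $\mu$. Let $\bar\theta_n=n^{-1}\sum_{k<n}\theta_k$ and $\bar\varepsilon_n=n^{-1}\sum_{k<n}\varepsilon_k$.

**Theorem 2.** *Assume (A1)–(A5) with $\alpha<1$.*

*(i) There is $\kappa>0$ such that, whenever $\tau_{\lceil n^\alpha\rceil}\le\kappa n^\alpha$,*

$$\mathbb E|\theta_n-\theta^*|^2\lesssim\gamma_n\tau_n .$$

*If $b(m)\to0$, this condition holds for all large $n$.*

*(ii) Suppose that $\alpha>1/2$ and $b(m)\le B(1+m)^{-\nu}$ with $\nu>0$. For all $n\ge1$, with a constant that also depends on $B$ and $\nu$,*

$$\mathbb E|\bar\theta_n-\theta^*-A^{-1}\bar\varepsilon_n|^2\lesssim n^{1-\alpha-\nu}+(n^{-2\alpha}+n^{\alpha-2})\log^4(2n).$$

*Consequently $\mathbb E|\bar\theta_n-\theta^*|^2\lesssim n^{-1}+n^{1-\alpha-\nu}$. If $\nu>2-\alpha$, then*

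$$n\,\mathbb E|\bar\theta_n-\theta^*|^2\to\operatorname{tr}(A^{-1}\Gamma A^{-\top}),\qquad\Gamma=\sum_{k\in\mathbb Z}\mathbb E_\Psi\,\varepsilon_0\varepsilon_k^\top .$$

*Proof.* See Section 5.3. ∎

## 4 Lower bounds for TD(0)

Fix $\mu\le7/8$. Let $\mathcal C(b)$ be the class of problems with $d=1$ that satisfy (A1)–(A4), start from stationarity and have profile $b$.

**Theorem 3.** *Assume (A5). For every profile $b$ and every $n\ge16$:*

*(i)* $\ \sup_{\mathcal C(b)}\mathbb E|\theta_n-\theta^*|^2\gtrsim\gamma_n\tau_n+t_nb(2n)$.

*(ii)* $\ \sup_{\mathcal C(b)}\mathbb E|\bar\theta_n-\theta^*|^2\gtrsim t_nb(2n)$.

*(iii) If $\alpha=1$ and $2\le m\le n/4$, then*

$$\sup_{\mathcal C(b)}\mathbb P\big(|\theta_n-\theta^*|\ge\kappa m/n\big)\gtrsim\min\{1,nb(m)/m\}.$$

*(iv) If $b(m)=(1+m)^{-\nu}$, one fixed problem in $\mathcal C(b)$ has both mean-square errors $\gtrsim t_nn^{-\nu}$ for all $n\ge16$. Here the constant also depends on $\nu$.*

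*Proof.* See Section 5.4. ∎

**Remark 3.** We have $t_n\asymp\log n$ for $\alpha=1$ and $t_n\asymp n^{1-\alpha}$ for $\alpha<1$. The table in Section 1 therefore follows from Theorems 1–3. The lower bound $1/n$ in its last row comes from Theorem 2(ii), applied to $\phi\equiv1$ with independent random signs as rewards.

**Remark 4.** Averaging requires more mixing than the tuned step size does. For $1<\nu<2-\alpha$, the step size of Theorem 1 attains the rate $1/n$ and averaging does not. For $\nu<1-\alpha$, both $\theta_n$ and $\bar\theta_n$ can diverge in mean square, even when $\sum\gamma_n^2<\infty$.

## 5 Convergence proofs

By (2), $|z_{k+1}|\le(1+2\gamma_k)|z_k|+K\gamma_k$. All the upper bounds are thus trivial for $n\lesssim1$, and in proving them we assume that $n$ exceeds a suitable constant.

### 5.1 Pathwise and mixing estimates

Fix $k_0\ge1$ such that, for all $k\ge k_0$,

$$\frac{3\gamma_k}{\sqrt{1-\beta}}+\frac{1-\gamma_{k+1}/\gamma_k}{1-\beta}\le\frac18.\tag{4}$$

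For these $k$ we have $\gamma_k\le1/24$. Hence the quadratic form

$$Q_k(x)=|x|^2-\beta\gamma_k(\phi_k^\top x)^2$$

lies between $\frac{23}{24}|x|^2$ and $|x|^2$.

**Lemma 1.** *Let $k\ge k_0$, $x\in\mathbb R^d$, $g\in\mathbb R$ and $x'=x+\gamma_k(g-\psi_k^\top x)\phi_k$. Put $u=\phi_k^\top x$, $v=\phi_{k+1}^\top x$ and $D=(1-\beta)u^2+\beta(u-v)^2$. Then $(\psi_k^\top x)^2\le D$ and*

$$Q_{k+1}(x')-Q_k(x)\le\frac{2\gamma_kg^2}{1-\beta}.$$

*If $g=0$, the left side is at most $-\gamma_k[(1-\beta)u^2+\frac78D]$.*

*Proof.* Write $\gamma=\gamma_k$, $\gamma'=\gamma_{k+1}$, $h=\gamma/\sqrt{1-\beta}$ and $y=\psi_k^\top x=(1-\beta)u+\beta(u-v)$. Convexity gives $y^2\le D$. Cauchy–Schwarz applied to $v=u-(u-v)$ gives $\beta v^2\le D/(1-\beta)$. We also have

$$2uy=\beta(u^2-v^2)+(1-\beta)u^2+D,\qquad(\phi_{k+1}^\top x')^2\ge v^2-2\gamma|v||g-y|.$$

Expanding $|x'|^2$ therefore yields

$$\frac{Q_{k+1}(x')-Q_k(x)}\gamma\le2ug-(1-\beta)u^2-D+\Big(1-\frac{\gamma'}\gamma\Big)\beta v^2+\gamma(g-y)^2+2\gamma\beta|v||g-y|.$$

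Since $|g-y|\le|g|+\sqrt D$, the last two terms sum to at most $h(3D+4|g|\sqrt D+g^2)$. By (4), the right side is at most

$$2ug-(1-\beta)u^2-\tfrac78D+\tfrac1{24}\big(4|g|\sqrt D+g^2\big).$$

This settles the case $g=0$. In general, use $2ug-(1-\beta)u^2\le g^2/(1-\beta)$ and $4|g|\sqrt D\le2D+2g^2$. ∎

**Blocks.** Working backwards from $n$, choose $k_0\le n_0<\dots<n_J=n$ so that each block $B_j=[n_j,n_{j+1})$ satisfies

$$\ell_j:=\sum_{k\in B_j}\gamma_k\in[\tfrac1{16},\tfrac18].$$

Stop when $\sum_{k_0\le k<n_0}\gamma_k<1/16$, so that $n_0\lesssim1$. Since $\log(\gamma_k/\gamma_{k+1})\lesssim\gamma_k$, the step sizes within a block are comparable. The length of $B_j$ is thus $L_j\asymp1/\gamma_{n_j}\asymp n_j^\alpha$.

Within $B_j$, put $w_k=\sum_{n_j\le i<k}\gamma_i\varepsilon_i$ and

$$\omega_j^2=|w_{n_{j+1}}|^2+\sum_{k\in B_j}\gamma_k|w_k|^2,\qquad\Delta_j=\Big|\sum_{k\in B_j}\gamma_k(\phi_k\phi_k^\top-\Sigma)\Big|.$$

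Call the block *bad* if $\Delta_j>\mu/64$ and *good* otherwise. Let $\chi_j$ be the indicator that it is bad. Finally, set $V_j=Q_{n_j}(z_{n_j})$ and $X_j=\omega_j^2+\chi_j$. Note that $X_j\lesssim1$.

**Proposition 1 (Pathwise bound).** *On every trajectory, $V_{j+1}\le V_j+K$ and $V_j\lesssim t_{n_j}$. Moreover,*

$$\sqrt{V_{j+1}}\le e^{-a\ell_j(1-\chi_j)/2}\sqrt{V_j}+2\omega_j,\qquad\sum_{k\in B_j}\gamma_k|z_k|^2\lesssim V_j+\omega_j^2.\tag{5}$$

*Proof.* The first two claims follow by summing Lemma 1 with $g=g_k$.

On $B_j$, write $z_k=x_k+\zeta_k$. Here $x_k$ starts at $x:=z_{n_j}$ and follows (2) without noise, while $\zeta_k$ follows (2) from zero. Unmarked sums below run over $B_j$.

By Lemma 1, $Q_k(x_k)$ is nonincreasing. Its total decrease $\mathcal D$ over the block satisfies

$$\mathcal D\ge\tfrac{15}8(1-\beta)\sum\gamma_k(\phi_k^\top x_k)^2,\qquad\mathcal D\ge\tfrac78\sum\gamma_k(\psi_k^\top x_k)^2 .$$

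The second inequality and Cauchy–Schwarz give $|x_k-x|\le\sqrt{8\ell_j\mathcal D/7}$. On a good block, $\sum\gamma_k\phi_k\phi_k^\top\succeq\frac34\mu\ell_jI$. The triangle inequality then gives

$$\sqrt{\tfrac34a\ell_j}\,|x|\le\Big((1-\beta)\sum\gamma_k(\phi_k^\top x)^2\Big)^{1/2}\le\Big(\sqrt{\tfrac8{15}}+\tfrac18\sqrt{\tfrac87}\Big)\sqrt{\mathcal D}\le\sqrt{\tfrac34\mathcal D}.$$

Hence $\mathcal D\ge a\ell_jV_j$ on good blocks, and $\mathcal D\ge0$ on all blocks.

Next, $\zeta_k=w_k-\sum_{n_j\le i<k}\gamma_iA_i\zeta_i$ and $|A_i|\le2$. With $Z^2=\sum\gamma_k|\zeta_k|^2$, this gives $|\zeta_k-w_k|\le2\sqrt{\ell_j}Z$, and therefore $Z\le\omega_j+2\ell_jZ$. It follows that $Z\le\frac43\omega_j$ and $|\zeta_{n_{j+1}}|\le2\omega_j$. Since $\sqrt{Q_k}$ is a norm, (5) follows. ∎

Fix $a'\in(0,a)$. On good blocks, square (5) and apply Young's inequality. On bad blocks, use $V_{j+1}\le V_j+K$. This gives

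$$V_{j+1}\le e^{-a'\ell_j(1-\chi_j)}V_j+KX_j,\tag{6}$$

with $K$ depending on $a'$.

We turn to the mixing estimates. Let $\mathcal F_k=\sigma(s_0,\dots,s_k)$. Suppose that $X$ is $\mathcal F_k$-measurable, that $Y$ is a function of $(s_i)_{i\ge k+m}$, and that $|X|,|Y|\le1$. The Markov property and (3) give

$$\mathbb E\big|\mathbb E(Y\mid\mathcal F_k)-\mathbb E_\Psi Y\big|\le2b(m),\qquad\big|\mathbb E\langle X,Y\rangle-\langle\mathbb EX,\mathbb EY\rangle\big|\le4b(m).\tag{7}$$

With the convention $b(-1)=1$, this also holds for $m=-1$.

**Lemma 2.** *Let $\xi_k=f(s_k,s_{k+1})$ take values in a Euclidean space, with $|f|\le1$ and $\mathbb E_\Psi\xi_0=0$. Let $S=\sum_{k\in I}h_k\xi_k$, where $I$ consists of $N$ consecutive indices and the $h_k\in[-1,1]$ are deterministic.*

*(a)* $\mathbb E|S|^2\le5N\tau_N$.

*(b) If $\min I\ge N$, then $\mathbb E|S|^4\lesssim N^2\tau_N^2+N\sum_{m<N}(m+1)^2b(m)$.*

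*(c) Let $1\le m\le n$. On an extension of the probability space there is an event $E$ with $\mathbb P(E^c)\le nb(m)/m$ such that, for all such sums with $I\subset[0,n)$ and all $p\ge2$,*

$$\|S1_E\|_p\lesssim\sqrt{pN\tau_m}+pm .$$

*Proof.* (a) By (7), $|\mathbb E\langle\xi_i,\xi_k\rangle|\le2b(k-i-1)$ for $i<k$. Sum over pairs.

(b) Expand $|S|^4$. Each term is a product of two inner products. Order its four indices, and let $m_1,m_2,m_3$ be the successive gaps, with maximum $m$. Apply (7) across a largest gap.

If this is an outer gap, the term has expectation $O(b(m-1))$, because $|\mathbb E\xi_k|\le2b(N)$ for $k\in I$. If it is the middle gap, write the term as $\langle X,Y\rangle$, where $X$ and $Y$ are inner or outer products of the first and last pair. Then $|\mathbb EX|\le2b(m_1-1)$ and $|\mathbb EY|\le2b(m_3-1)$. The expectation is thus $O\big(b(m-1)+b(m_1-1)b(m_3-1)\big)$.

There are $O(N(m+1)^2)$ terms with largest gap $m$, and the products sum to $O(N^2\tau_N^2)$.

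(c) Consider the segments $Z_i=(s_{im},\dots,s_{(i+1)m})$ for $0\le i<\lceil n/m\rceil$. For $i\ge2$, the law of $Z_i$ given $\mathcal F_{(i-1)m}$ has expected total variation distance at most $b(m)$ from the stationary law. Successive maximal couplings (Berbee, 1979) give stationary segments $Z_i'$ with $\mathbb P(Z_i'\ne Z_i)\le b(m)$, such that those with indices of the same parity are independent. Let $E$ be the event that $Z_i'=Z_i$ for all $i\ge2$.

The first two segments contribute at most $2m$ to $|S|$. On $E$, the remainder equals two sums of independent centered vectors. Each vector is bounded by $m$, and by (a) their total variance is at most $5N\tau_m$. Such sums, with total variance $v$, have $L^p$ norm at most an absolute constant times $\sqrt{pv}+pm$ (Pinelis, 1994, Theorem 4.1). ∎

Since $\chi_j\lesssim\Delta_j^2$, part (a) gives

$$\mathbb EX_j\lesssim\tau_{L_j}/L_j.\tag{8}$$

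### 5.2 Non-averaged case: Proof of Theorem 1

Here $L_j\asymp n_j$, so the $n_j$ grow geometrically and $\sum_j(n_j/n)^\eta\lesssim1$ for each fixed $\eta>0$. Also, $t_n-t_k=c_0c\log(n/k)+O(1)$ for $1\le k\le n$. Choose $a'<a$ with $\Lambda:=a'c_0c>\lambda$.

#### 5.2.1 High probability bound

Unroll (5), using $e^{-x(1-\chi_j)}\le e^{-x}+\chi_j$ and $V_j\lesssim\log(2n_j)$. This gives

$$|z_n|\lesssim n^{-\Lambda/2}+\sum_{j<J}\Big(\frac{n_j}n\Big)^{\Lambda/2}\Big(\omega_j+\chi_j\sqrt{\log(2n_j)}\Big).\tag{9}$$

Take $E$ from Lemma 2(c), and put $y_j=pm/n_j$. That lemma, Minkowski's inequality and the bounds $\omega_j\lesssim1$ and $\tau_m\le m$ give

$$\|\omega_j1_E\|_p\lesssim\sqrt{p\tau_m/n_j}+\min\{1,y_j\},$$

$$\|\chi_j1_E\|_p\lesssim\min\{1,\|\Delta_j1_E\|_{2p}^2\}\lesssim\min\{1,y_j\}.$$

Since $\min\{1,y\}\le y^{\lambda/2}$ and $\Lambda>\lambda>1$, summing in (9) yields

$$\|z_n1_E\|_p\lesssim\sqrt{p\tau_m/n}+(pm/n)^{\lambda/2}\sqrt{\log(2n)}.$$

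Markov's inequality with $p=\max\{2,\log(1/\delta)\}$ proves (ii).

#### 5.2.2 Bound in expectation

Unrolling (6) in the same way gives, for $i\le J$,

$$V_i\lesssim n_i^{-\Lambda}+\sum_{j<i}(n_j/n_i)^\Lambda(X_j+\chi_jV_j).\tag{10}$$

We use this twice. First, (8) and $V_j\lesssim\log(2n)$ give the preliminary bound

$$\mathbb EV_i\lesssim(\tau_{n_i}/n_i)\log(2n).$$

Second, for $j\ge1$ we have $\chi_jV_j\le\chi_jV_{j-1}+K\chi_j$. The variable $V_{j-1}$ is $\mathcal F_{n_{j-1}}$-measurable, while $\chi_j$ depends only on states from time $n_j$ onwards. By (7), (8) and the preliminary bound,

$$\mathbb E[\chi_jV_{j-1}]\lesssim\big[(\tau_{n_j}/n_j)^2+b(L_{j-1})\big]\log(2n)\lesssim H_{n_j}\log(2n).$$

In the last step, $(\tau_N/N)^2\le2N^{-2}\sum_{m<N}(m+1)b(m)\le2H_N$ because $b\le1$ and $\lambda\le2$. Also, $b(L_{j-1})\lesssim H_{n_j}$ because $b$ is nonincreasing and $n_j\lesssim L_{j-1}\le n_j$.

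Finally, $H_{n_j}\le(n/n_j)^\lambda H_n$ and $\chi_0V_0\lesssim X_0$. Substituting into (10),

$$\mathbb EV_J\lesssim n^{-\Lambda}+\frac{\tau_n}n\sum_j\Big(\frac{n_j}n\Big)^{\Lambda-1}+H_n\log(2n)\sum_j\Big(\frac{n_j}n\Big)^{\Lambda-\lambda}.$$

Both sums are bounded, which proves (i). ∎

### 5.3 Iterate Averaging: Proof of Theorem 2

Let $\mathcal J=\{j_0,\dots,J-1\}$ index the blocks with $n_j\ge n/4$. Put

$$L=\min_{j\in\mathcal J}L_j\asymp n^\alpha,\qquad T=|\mathcal J|\asymp n^{1-\alpha}\asymp t_n,\qquad x=\tau_n/L\asymp\gamma_n\tau_n .$$

All these blocks have length $\asymp L$, and $TL\le n$. By (8), $\mathbb EX_j\lesssim\tau_L/L\le x$ on $\mathcal J$. For small enough $\kappa$, the hypothesis of (i) ensures $\mathbb E\chi_j\le1/64$ there. From now on, only blocks in $\mathcal J$ count as bad.

We need one consequence of (7). Suppose that $G_1,\dots,G_N$ are bounded by a constant and are functions of consecutive stretches of the trajectory. If every interior stretch lasts at least $L'$ steps, then

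$$\operatorname{Var}\Big(\sum_iG_i\Big)\lesssim N\Big(\max_i\mathbb EG_i^2+\sum_{i=1}^Nb(iL')\Big).\tag{11}$$

#### 5.3.1 Bound for the last iterate

**Step 1: Long bad stretches are rare.** Throughout, $M$ ranges over the powers of two with $1\le M\le2T$. A *run* of size $M$ is an interval $[iM,(i+1)M)$ of block indices. It is *crowded* if it contains at least $M/8$ bad blocks. Let $p_M$ be the largest probability that a given run of size $M$ is crowded. We claim that

$$p_M\lesssim\max_{j\in\mathcal J}\mathbb E\chi_j\quad(M<32),\qquad p_M\lesssim\min\{1,x/M\}^2+b(ML/32)\quad(M\ge32).\tag{12}$$

The first estimate is a union bound. For the second, split the run into 32 equal pieces. Call a piece *heavy* if at least a fraction $1/32$ of its blocks are bad. Since $\sum_{i=1}^Tb(iL)\le x$, (11) and Chebyshev's inequality show that a piece is heavy with probability $\lesssim\min\{1,x/M\}$.

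A run with at most two heavy pieces has at most $3M/32$ bad blocks. A crowded run therefore has two nonadjacent heavy pieces. These are separated by at least $ML/32$ time steps, so (7) gives (12).

**Step 2: The error is controlled by the latest bad stretch.** Consider $j\le J$ with $n_j\ge n/2$, so that $j-j_0\asymp T$. Let $M_j$ be the largest integer $m\in[0,j-j_0]$ such that at least $m/2$ of the blocks $j-m,\dots,j-1$ are bad.

Unroll (6) from $j_0$ with $a'=a/2$, and put $q=e^{-a/64}$. For $m>M_j$, the last $m$ contraction factors have product at most $q^m$. The terms with $1\le m\le M_j$ contribute $O(M_j)$ in total, since $X_i\lesssim1$.

The initial value satisfies $V_{j_0}\lesssim T$. If $M_j=j-j_0$, this is $O(M_j)$. Otherwise its contribution is $O(Tq^{j-j_0})=O(n^{-2})$. Hence

$$V_j\lesssim U_j+M_j,\qquad U_j:=n^{-2}+\sum_{i=j_0}^{j-1}q^{j-1-i}X_i.\tag{13}$$

**Step 3: Covering by runs.** Suppose $M/2<M_j\le M$. Then $[j-M,j)$ contains more than $M/4$ bad blocks. It meets at most two runs of size $M$, so one of them is crowded. Each run of size $M$ arises in this way for at most $2M$ values of $j$. Writing $N_M$ for the number of crowded runs of size $M$, we obtain

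$$\mathbb EM_J\le2\sum_MMp_M,\qquad\sum_j\sqrt{M_j}\le2\sum_MM^{3/2}N_M.\tag{14}$$

Summing geometric series gives $\sum_MM\min\{1,x/M\}^2\lesssim x$. Since $b$ is nonincreasing, $\sum_{M\ge32}Mb(ML/32)\lesssim\tau_n/L=x$. Thus $\mathbb EM_J\lesssim x$ by (12). Also $\mathbb EU_J\lesssim x$, so (13) proves (i).

#### 5.3.2 Bound for the average

Constants may now depend on $B$ and $\nu$, so (i) holds for all $n\ge1$. Lemma 2(a) gives $\mathbb E|\bar\varepsilon_n|^2\lesssim\tau_n/n$, and $A^{-1}$ has operator norm at most $1/a$.

If $\nu<1$, part (i) gives $\|z_k\|_2\lesssim k^{(1-\alpha-\nu)/2}$, and the bounds in (ii) follow from Minkowski's inequality. If $\nu>1+\alpha$, we may replace $\nu$ by $1+\alpha$ without changing their order. So assume $1\le\nu<2$. Then $\tau_n\lesssim\log(2n)$, and Lemma 2(b) reads $\mathbb E|S|^4\lesssim N^{4-\nu}$.

**Step 1: The averaging identity.** As in Polyak and Juditsky (1992), rearrange (2) to get

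$$n\big(A(\bar\theta_n-\theta^*)-\bar\varepsilon_n\big)=\sum_{k<n}\frac{z_k-z_{k+1}}{\gamma_k}-\sum_{k<n}(A_k-A)z_k.\tag{15}$$

We have $1/\gamma_k-1/\gamma_{k-1}\lesssim k^{\alpha-1}$. Summation by parts and (i) therefore bound the $L^2$ norm of the first sum by $Kn^{\alpha/2}\sqrt{\log(2n)}$.

**Step 2: One block of the second sum.** For $j\in\mathcal J$, let $Y_j=\sum_{k\in B_j}(A_k-A)z_k$ and $R_i=\sum_{i\le k<n_{j+1}}(A_k-A)$. Summation by parts gives

$$Y_j=R_{n_j}z_{n_j}-\sum_{i\in B_j}\gamma_iR_{i+1}A_iz_i+\sum_{i\in B_j}\gamma_iR_{i+1}\varepsilon_i .$$

Define

$$\rho_j^2=L^{-2}\Big(|R_{n_j}|^2+\sum_{i\in B_j}\gamma_i|R_{i+1}|^2\Big),\qquad W_j=L^{-1}\Big|\sum_{i\in B_j}\gamma_iR_{i+1}\varepsilon_i\Big|,$$

and $G_j=X_j+\rho_j^2+W_j$. Each $G_j$ is a function of $s_{n_j},\dots,s_{n_{j+1}}$ and is bounded by a constant. For $n_j\ge n/2$, (5) and (13) give

$$|Y_j|/L\lesssim\rho_j\big(\sqrt{V_j}+\omega_j\big)+W_j\lesssim G_j+U_j+\sqrt{M_j}.\tag{16}$$

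We claim that

$$\mathbb EG_j\lesssim L^{-1}\log^2(2n),\qquad\mathbb EG_j^2\lesssim L^{-\nu}.\tag{17}$$

For $X_j$ and $\rho_j^2$, this follows from Lemma 2(a), Lemma 2(b) and $\chi_j\lesssim\Delta_j^4$.

The sum defining $W_j$ runs over pairs $i<k$ in $B_j$. Repeated halving partitions these pairs into products of two adjacent intervals. At each dyadic scale $l\le L_j$ there are $O(L/l)$ such products, with sides at most $l$.

Each product contributes $L^{-1}$ times a sum of the $A_k-A$ multiplied by a sum of the $\gamma_i\varepsilon_i$. By Cauchy–Schwarz and Lemma 2, its $L^1$ norm is $O(L^{-2}l\tau_n)$ and its $L^2$ norm is $O(L^{-2}l^{2-\nu/2})$. Summing over products and scales gives $\|W_j\|_1\lesssim L^{-1}\log^2(2n)$ and $\|W_j\|_2\lesssim L^{-\nu/2}$. This proves (17).

**Step 3: Summing the blocks.** By (11) and (17),

$$\Big\|\sum_{j\in\mathcal J}G_j\Big\|_2\lesssim TL^{-1}\log^2(2n)+\big(TL^{-\nu}\log(2T)\big)^{1/2}.$$

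Since $x\lesssim\log(2n)/L$ and $\nu<2$, (12) and (17) give $p_M\lesssim(ML)^{-\nu}$. Apply (11) to the $O(T/M)$ runs of size $M$ that meet $\mathcal J$:

$$\|N_M\|_2\lesssim\frac TM(ML)^{-\nu}+\Big(\frac TM(ML)^{-\nu}\log\frac{4T}M\Big)^{1/2}.$$

Because $1\le\nu<2$, summing over dyadic $M\le2T$ gives

$$\sum_MM^{3/2}\|N_M\|_2\lesssim T/L+L^{-\nu/2}T^{(3-\nu)/2}.$$

Also $\sum_jU_j\lesssim n^{-1}+\sum_{j\in\mathcal J}G_j$. Combining these estimates with (14) and (16),

$$\Big\|\sum_{j<J:\,n_j\ge n/2}Y_j\Big\|_2\lesssim n^{1-\alpha}\log^2(2n)+n^{(3-\alpha-\nu)/2}.$$

These blocks cover an interval $[n',n)$ with $n'\le3n/4$. Repeat the argument with horizon $n'$, and continue until the horizon is below a constant. Both exponents above are positive, so the bounds sum geometrically. The same estimate thus holds for the whole second sum in (15). Dividing by $n$ and squaring proves the expansion in (ii), and the mean-square bound follows.

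If $\nu>2-\alpha$, the remainder is $o(1/n)$. For each lag $k$, $\mathbb E\varepsilon_i\varepsilon_{i+k}^\top$ tends to its stationary value as $i\to\infty$, and it is $O(b(k-1))$ by (7). Dominated convergence gives $n\,\mathbb E\bar\varepsilon_n\bar\varepsilon_n^\top\to\Gamma$, which proves the last claim. ∎

### 5.4 Lower bounds: Proof of Theorem 3

**Step 1: The chain.** At each time $i\in\mathbb Z$ a job is born. It has length $L\ge1$ with probability $p_L$ and carries a uniform sign $\sigma_i\in\{\pm1\}$, all independently. A job of length $L$ born at $i$ is alive at times $i,\dots,i+L-1$. We will specify $p_L$ for $L\ge2$, give the remaining mass to $p_1$, and always ensure that

$$\sum_{L>m}Lp_L\le b(m)/8\qquad(m\ge1).\tag{18}$$

The state $s_k$ lists the ages, lengths and signs of the jobs alive at time $k$. This list is almost surely finite, and $(s_k)$ is a stationary Markov chain. Enough consecutive unit jobs lead from any state to a single unit job, and every state of positive probability can be built from there. Hence (A1) holds.

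The longest living job is *served*, with ties resolved in favor of the oldest. The reward is its sign. The feature is a number $\eta_L\in(0,1]$ depending on its length, with $\eta_1=1$. By (18), $\mathbb P(\phi_k=1)\ge7/8$, so (A3) holds. By symmetry of the signs, $\theta^*=0$.

To check (3), replace all jobs born up to time $k$ by an independent copy. The new state at time $k+m$ has law $\Psi$ and is independent of $s_k$. It differs from $s_{k+m}$ only if one of those jobs, in either copy, is still alive. This has probability at most $2\sum_L(L-m)_+p_L\le b(m)$. The problem therefore belongs to $\mathcal C(b)$.

**Step 2: Isolating one job.** The features do not depend on the signs. So $\theta_n=C\theta_0+\sum_iC_i\sigma_i$, with coefficients determined by the lengths:

$$C_i=\sum_{\substack{0\le k<n\\ \text{job }i\text{ served at }k}}\gamma_k\phi_k\prod_{l=k+1}^{n-1}(1-\gamma_lA_l).$$

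Since $A_l\le\phi_l^2$ and $\gamma_l\le1/2$, each factor is at least $\exp(-2\gamma_l\phi_l^2)$. Independence of the signs gives $\mathbb E\theta_n^2\ge\sum_i\mathbb EC_i^2$. The same holds for $\bar\theta_n$ with averaged coefficients.

Call a job of length $L$ *dominant* if no other job of length at least $L$ overlaps it. A dominant job is served throughout its life. Given its length, a job fails to be dominant with probability at most

$$\sum_{L'\ge\max\{L,2\}}(L+L')p_{L'}\le\tfrac14 .$$

**Step 3: The term $\gamma_n\tau_n$.** Let $N=\lfloor n/8\rfloor$. Use lengths up to $N$, with

$$Lp_L=\frac{b(L-1)-b(L)}8\quad(2\le L<N),\qquad Np_N=\frac{b(N-1)}8,\qquad\eta_L=\min\{1,(\gamma_nL)^{-1/2}\}.$$

Then (18) holds, and

$$\sum_LL^2p_L=\sum_{m\ge0}\sum_{L>m}Lp_L\ge\tau_N/8\gtrsim\tau_n .$$

Put $h=\lfloor\min\{1/\gamma_n,n/8\}\rfloor\asymp1/\gamma_n$. For a length $L$, consider the birth times $n-L-h<i\le n-\lceil L/2\rceil$. There are $\gtrsim L+1/\gamma_n$ of them, and all exceed $n/2$.

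A dominant job of length $L$ born at such a time is served for at least $L/2$ steps before $n$. Moreover, $\sum_{l=i}^{n-1}\gamma_l\phi_l^2\lesssim\gamma_n(L\eta_L^2+h)\lesssim1$. Thus $C_i\gtrsim\gamma_nL\eta_L$. Since $(1+\gamma_nL)\eta_L^2\ge1$,

$$\mathbb E\theta_n^2\gtrsim\sum_Lp_L(L+1/\gamma_n)\gamma_n^2L^2\eta_L^2\ge\gamma_n\sum_LL^2p_L\gtrsim\gamma_n\tau_n .$$

**Step 4: The term $t_nb(2n)$.** Now take $\eta_L=\min\{1,t_L^{-1/2}\}$, and consider a length $L\in[2n,4n)$. Then $t_L\asymp t_n$. A dominant job of this length born in $(-n,0]$ is served at all times $0,\dots,n$.

Its coefficient in $\theta_k$ is at least $e^{-2}\eta_Lt_k$ for every $k\le n$. Its coefficients in $\theta_n$ and in $\bar\theta_n$ are therefore both $\gtrsim\sqrt{t_n}$. Hence both mean-square errors are $\gtrsim np_Lt_n$.

Using only the lengths $1$ and $L=2n$, with $Lp_L=b(2n)/8$, proves (ii) and completes (i). For (iv), use all the lengths $L=2,4,8,\dots$ with $Lp_L=(1-2^{-\nu})L^{-\nu}/8$. This choice satisfies (18) and does not depend on $n$.

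**Step 5: The tail bound.** Take $\phi\equiv1$ and only the lengths $1$ and $m$, with $mp_m=b(m)/8$. With probability $\gtrsim\min\{1,np_m\}$, a job of length $m$ is born in $[n/2,3n/4]$.

Condition on the birth time $i$ of the first such job. Every other job then has length $m$ with probability at most $p_m$, so job $i$ is dominant with probability at least $3/4$. In that case $C_i\gtrsim m/n$. Given all the lengths and all the other signs, at least one value of $\sigma_i$ gives $|\theta_n|\ge C_i$. This proves (iii). ∎

## 6 Conclusions

Unprojected TD(0) admits finite-time bounds on every ergodic chain with a countable state space. For each of the three schemes considered, we found the exact condition on the mixing profile under which the i.i.d. rate survives, and the exact worst-case rate under polynomial mixing.

Two questions remain. For $\alpha=1$ and irregular profiles, our upper and lower bounds can differ by a factor of up to $\log n$. We have also not optimized the dependence of the constants on $\mu$ and $\beta$, on which the analyses for geometrically mixing chains are more precise.
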